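# Near-optimal Anomaly Localization in Every Directed Graph using Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly in a network is often modeled as a cluster with a small outgoing cut and an elevated mean, observed in Gaussian noise. We give a polynomial-time estimator of the cluster that attains the minimax Hamming risk on every weighted directed graph, up to polylogarithmic factors in the risk, the amplitude and the cut budget. The guarantee holds locally around each cluster, and it covers missing observations, hypergraph cuts and vertex boundaries. It also yields an efficient test that matches the guarantee of the graph scan statistic, with similar losses. The Lovász relaxation and its graph-cut estimator can instead lose a factor close to $\sqrt p$ on $p$ vertices. Finally, we show that minimax detection behaves differently from localization. Under planted clique hypotheses, efficient tests on directed graphs can require more than any fixed power of the minimax signal-to-noise ratio.

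## 1 Introduction

Contaminants move downstream, infections follow contacts, and failures propagate along dependencies. In each case the affected region is a set that few edges leave, although many may enter it. When every measurement is noisy, one would like to use this structure to detect the region and to find it.

Sharpnack, Krishnamurthy and Singh [1] formulated the detection problem for arbitrary weighted directed graphs. They sought an efficient substitute for exhaustive search and proposed the Lovász extended scan statistic (LESS). They proved it near-optimal on several undirected families, and left localization and missing data as future work. Subsequent results on estimation [5, 6] also concern undirected graphs.

Direction changes the problem. The undirected analyses count small cuts using spanning trees. But a star whose leaves point to its center has exponentially many sets with no outgoing edge. Directed cuts can also encode dense subgraph problems, so one might expect optimal inference to be intractable. We show that this is so for detection, whereas near-optimal localization is possible in polynomial time on every directed graph.

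### 1.1 Problem Setup

Let $G=(V,E)$ be a directed graph with weights $W_e\ge0$. Write $W(A\to B)$ for the total weight of edges from $A$ to $B$, and put
$$\mathrm{out}(A)=W(A\to V\setminus A),\qquad \mathcal C(\rho)=\{A\subseteq V:\mathrm{out}(A)\le\rho\}.$$
Measurements are available on a known set $O\subseteq V$ of $p\ge2$ vertices:
$$y_v=a\,\mathbf 1_C(v)+\xi_v,\qquad v\in O,\quad C\in\mathcal C(\rho),$$
where the $\xi_v$ are independent standard normals. The amplitude $a>0$ and the budget $\rho>0$ are known. Throughout, **$|A|$ counts only observed vertices**. We set $d(A,B)=|A\triangle B|$, $y(A)=\sum_{v\in A\cap O}y_v$ and $L=\lfloor\log_2p\rfloor+1$.

The minimax risk and its local version are
$$\mathfrak R(\rho,a)=\inf_{\hat A}\sup_{A\in\mathcal C(\rho)}\mathbb E_{A,a}\,d(\hat A,A),\qquad 
\mathfrak R_{C,\tau}(\rho,a)=\inf_{\hat A}\sup_{\substack{A\in\mathcal C(\rho)\\ d(A,C)\le\tau}}\mathbb E_{A,a}\,d(\hat A,A).$$
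The infima are over all estimators, with no restriction on running time.

The detection problem of [1] fixes the signal-to-noise ratio (SNR) $\mu=a\sqrt{|C|}$ instead of $a$. It tests pure noise ($H_0$) against all $C\in\mathcal C(\rho)$ with $|C|\ge1$ ($H_1$). The risk of a test is its type 1 error plus its largest type 2 error.

### 1.2 Contributions

Section 3 shows that the Lovász relaxation can fail on directed graphs and gives a local minimax lower bound. Section 4 builds an estimator from a multicommodity flow program whose dual supplies the hypothesis of that lower bound. Section 5 contains the main result, Theorem 5, and its consequences for minimax risk and scan statistics. Section 6 treats other notions of boundary and proves that minimax detection is hard. Proofs are collected in the Appendix.

## 2 Related Work

**Detection in graphs.** Combinatorial alternatives for normal means are studied in [3, 4]. Low-cut alternatives are treated by spanning tree wavelets in [2] and by LESS in [1]. Both analyses use effective resistances.

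**Estimation in graphs.** The closest results are for undirected graphs. Fan and Guan [5] estimate piecewise constant signals in polynomial time. Their rate is minimax for weights in the spanning tree polytope, and within a factor of the average degree for unit weights. Under an SNR condition, Yu, Madrid Padilla and Rinaldo [6] localize a cluster with error $O(a^{-2}r\log p)$, where $r$ is the total effective resistance of its boundary edges. Learning directed cuts from vertex labels is considered in [7]. We know of no earlier efficient, near-minimax estimator for general directed cuts, hypergraph cuts or vertex boundaries.

**Computational barriers.** Reductions from planted clique to Gaussian detection appear in [12, 13], and from its hypergraph version in [14]. Low-degree evidence for further combinatorial classes is given in [15]. In several planted models, detection is easy in regimes where recovery appears hard [16]. Here the computational gap arises in detection.

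**Borrowed tools.** We use the duality between flows and metrics [8], and random sets of geometrically varying density as in [9]. Improving a set by a minimum cut is familiar from [10], and repeatedly halving the radius around an estimate from [11]. Gaussian cloning and the conversion of bits to Gaussians come from [12, 13].

## 3 A Lower Bound and Known Results

The graph scan statistic (GSS) and LESS of [1] are
$$\hat s_\rho=\max_{A\in\mathcal C(\rho),\,|A|\ge1}\frac{y(A)}{\sqrt{|A|}},\qquad 
\hat l_\rho=\max_{t\in[p]}\ \max\Big\{\frac{x^\top y}{\sqrt t}:x\in[0,1]^p,\ f(x)\le\rho,\ \mathbf 1^\top x\le t\Big\}.$$
Here $f(x)=\sum_{(u,v)\in E}W_{uv}(x_u-x_v)_+$, and $O=V$ in the second formula. Each statistic is guaranteed to detect once $\mu$ sufficiently exceeds its null value. The dual of LESS is evaluated by the graph-cut program
$$\max_{A\subseteq V}\ y(A)-\eta_0|A|-\eta_1\,\mathrm{out}(A),\tag{1}$$
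whose maximizer is the MAP estimate in a binary Markov random field. On directed graphs, both LESS and this estimate can be far from optimal.

**Proposition 1.** *Fix $\theta\in(0,1/6)$. There are strongly connected graphs on $p=2t+2$ vertices, all observed, in which the only sets with cut below $t^\theta$ are $\emptyset$, $V$, and a set $P$ with $|P|=t$ and $\mathrm{out}(P)=1$. The following hold with probability tending to one.*

1. *Under $H_0$, $\hat l_1\ge\frac13t^{(1-\theta)/2}$, although $\hat s_1$ is a maximum of two standard normals.*
2. *If $C=P$ and $t^{-1/2+\theta}\le a\le t^{-2\theta}$, then simultaneously for all $\eta_0,\eta_1\ge0$, every maximizer $A$ of (1) has $d(A,P)>t/200$.*

We next identify a structure that defeats every estimator.

**Definition.** Let $R$ be a vertex set in a weighted directed graph $\Gamma$. A set $B\subseteq R\cap O$ is *$(\ell,M)$-scattered in $R$* if there are lengths $x_e\ge0$ on the edges of $\Gamma[R]$ such that
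$$\sum_eW_ex_e\le M,\qquad \#\{u\in B:\mathrm{dist}_x(v,u)<1\}\le\ell\quad\text{for all }v\in B.$$
Here $\mathrm{dist}_x(v,u)$ is the directed distance from $v$ to $u$ in $\Gamma[R]$, and the count includes $u=v$.

Given an estimate $D$ of $C$, define the two *residual problems*
$$(\Gamma^+,R^+)=(G[V\setminus D],\ C\setminus D),\qquad(\Gamma^-,R^-)=(G[D]\text{ with edges reversed},\ D\setminus C).$$
Edges leaving $R^\pm$ in $\Gamma^\pm$ correspond to edges leaving $C$ in $G$. Hence $\mathrm{out}_{\Gamma^\pm}(R^\pm)\le\mathrm{out}(C)$.

**Theorem 2.** *Let $C\in\mathcal C(\rho)$, $D\in\mathcal C(2\rho)$ and $d(C,D)\le\tau$. Suppose that $B\neq\emptyset$ is $(\ell,M)$-scattered in $R^+$ or in $R^-$. If $a^2\le|B|/(20L\ell\tau)$, then*
$$\mathfrak R_{C,\tau}(3\rho+2LM,\ a)\ge\frac{|B|}{40L}.$$

## 4 Method

Flow that starts in a cluster can escape only through its outgoing cut. A vertex can therefore average the observations at the destinations of its flow, and for most vertices of the cluster this introduces little bias. We will show that the vertices which can neither send nor receive enough flow form a scattered set.

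**Sample splitting.** Set
$$\delta=10^{-4},\qquad N=22L^2,\qquad\ell=\frac{10LN}{\delta^2a^2}.$$
Rounding $\ell$ up to a rational number, by a factor of at most two, does not affect the results. Draw independent $g_1,\dots,g_N\sim N(0,I)$ with average $\bar g$. The vectors $y+\sqrt N(g_i-\bar g)$ are uncorrelated and jointly Gaussian, so they are independent with law $N(a\mathbf 1_C,NI)$. We call them *copies* of $y$ and use each at most once.

### 4.1 Flow Filters

Fix a directed graph $\Gamma$, a set $U$ of observed vertices, and $\kappa>0$. Assign a flow $f_P\ge0$ to each simple directed path $P$ of $\Gamma$ with both endpoints in $U$, including paths with no edges. Let $\psi(v,u)$ be the total flow on paths from $v$ to $u$, and extend $\psi$ additively to sets. Solve
$$\begin{aligned}\max\ \sum_Pf_P\quad\text{s.t.}\quad&\psi(v,U)\le1,\qquad\psi(U,u)\le4,\qquad\psi(v,u)\le1/\ell&&(u,v\in U),\\&\textstyle\sum_{P\ni e}f_P\le\kappa W_e&&(e\in E(\Gamma)).\end{aligned}\tag{2}$$
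With one commodity per pair, the usual edge formulation is a linear program of polynomial size. For an optimal solution, put
$$S=\{v:\psi(v,U)=1\},\qquad T=\{u:\psi(U,u)=4\}.$$
For $v\in S$, the *filter* $\psi_v=\psi(v,\cdot)$ is a probability vector with $\|\psi_v\|_2^2\le1/\ell$.

**Proposition 3.** *For every vertex set $R$ of $\Gamma$:*

1. $\psi(U\cap R,\ U\setminus R)\le\kappa\,\mathrm{out}_\Gamma(R)$.
2. *The set $(U\cap R)\setminus(S\cup T)$ is $\big(\ell,\ \mathrm{out}_\Gamma(R)+4|R|/\kappa\big)$-scattered in $R$.*

The program does not depend on $R$. Nevertheless, the cost in part 2 involves only the cut and size of $R$, however large the rest of the graph is.

### 4.2 Peeling

A filter started outside the target may lie entirely inside it. A high average therefore certifies the destinations of the flow, while a low average is evidence against its source.

The procedure $\mathrm{Peel}(\Gamma,\tau)$ estimates a target $R$ from independent samples $z\sim N(\mathbf 1_R,Na^{-2}I)$. Set $\kappa=\delta\tau/(400L\rho)$ and $\hat R=\emptyset$, and let $U$ consist of all observed vertices of $\Gamma$. Repeat the following round until $U$ is empty, then return $\hat R$.

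1. Solve (2). With a fresh sample $z$, form $S^+=\{v\in S:\psi_v^\top z\ge1-2\delta\}$.
2. If $|S^+|\le|U|/2$, replace $U$ by $S^+\cup T$, discarding the other vertices.
3. Otherwise, move $I=\{u\in U:\psi(S^+,u)\ge1/4\}$ from $U$ to $\hat R$.

Call a round *accurate* if $|\psi_v^\top(z-\mathbf 1_R)|\le\delta$ for all $v\in S$. Put $M_0=(1+1600L/\delta)\rho$.

**Proposition 4.** *Peel always stops within $11L$ rounds. Suppose that $\mathrm{out}_\Gamma(R)\le\rho$, $|R|\le\tau$, and all rounds are accurate. Then either $d(\hat R,R)\le\tau/12$, or some set of more than $\tau/(400L)$ vertices is $(\ell,M_0)$-scattered in $R$.*

### 4.3 The Flow Estimator

Start with $D_0=\emptyset$ and put $\tau_j=2^{-j}p$. For $j=0,\dots,L-1$, do the following.

1. Run Peel with parameter $\tau_j$ on both residual graphs of $D_j$, obtaining $\hat R^+$ and $\hat R^-$. The samples are $y'/a$ on $\Gamma^+$ and $\mathbf 1-y'/a$ on $\Gamma^-$, where $y'$ is a fresh copy each time.
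2. Set $D'=(D_j\cup\hat R^+)\setminus\hat R^-$. By one minimum cut [17], compute
$$D_{j+1}\in\arg\min_{A\subseteq V}\ \frac{\mathrm{out}(A)}\rho+\frac{6\,d(A,D')}{\tau_j}.\tag{3}$$
3. If $d(D_{j+1},D_j)>3\tau_j/2$, stop and return $\hat C=D_j$.

If the loop finishes, return $\hat C=D_L$. The estimator uses at most $N$ copies, $N$ linear programs and $L$ minimum cuts, so it runs in polynomial time.

## 5 Theoretical Analysis

Let $K=10^8$; we have not optimized constants. Define
$$\rho'=KL^2\rho,\qquad a'=\frac a{KL^{5/2}},\qquad\tau^*(C)=\sup\Big\{\tau\ge0:\ \mathfrak R_{C,\tau}(\rho',a')\ge\frac\tau{KL^2}\Big\}.$$
At any radius $\tau$ in this set, an estimator told that the truth is within $\tau$ of $C$ cannot improve on that information by more than a factor $KL^2$.

**Theorem 5.** *For every weighted directed graph, every observed set, all $a,\rho>0$ and every $C\in\mathcal C(\rho)$, the flow estimator satisfies*
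$$d(\hat C,C)\le4\,\tau^*(C)$$
*with probability at least $1-p^{-2}$.*

The estimator adapts to the difficulty of each cluster without computing $\tau^*(C)$. Bounding the local risk by the global risk gives near-minimax optimality.

**Corollary 6.** *On every weighted directed graph,*
$$\sup_{C\in\mathcal C(\rho)}\mathbb E\,d(\hat C,C)\le4KL^2\,\mathfrak R(\rho',a')+1/p.$$
*Moreover, for each $a$ and $\epsilon>0$, all but $O(\epsilon^{-1}\log L)$ of the budgets $\rho\in\{2^i:i\in\mathbb Z\}$ satisfy $1+\mathfrak R(\rho',a')\le p^\epsilon\big(1+\mathfrak R(\rho,a')\big)$.*

The second statement limits how often the enlarged budget can matter. As an example of the first, consider Proposition 1(2) with $\rho=1$. For large $t$ the class $\mathcal C(\rho')$ has three members, so $\mathfrak R(\rho',a')\le2p\,e^{-a'^2t/8}$. The flow estimator therefore recovers $P$ exactly, with probability tending to one, throughout the range where every tuning of (1) fails.

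We can also compare with the scan statistic, the benchmark in [1]. Let $w(\rho)=\mathbb E_0\max(\hat s_\rho,0)$ denote its null value.

**Corollary 7.** *On every weighted directed graph:*

1. *If $C\in\mathcal C(\rho)$, $|C|\ge1$, $0<\epsilon\le1$ and $a\sqrt{|C|}\ge9K^2L^{9/2}w(\rho')/\epsilon$, then $d(\hat C,C)\le\epsilon|C|$ with probability at least $1-p^{-2}$.*
2. *If $\mu\ge26K^2L^{9/2}w(\rho')$, a polynomial-time test has risk at most $2/p$.*

## 6 Specific Graph Models

### 6.1 Hypergraphs, Vertex Boundaries and Partial Orders

Unobserved vertices can encode other constraints. For $A\subseteq O$, let $F(A)=\min_{Z\subseteq V\setminus O}\mathrm{out}(A\cup Z)$. Then $\{A:F(A)\le\rho\}$ is exactly the trace of $\mathcal C(\rho)$ on $O$, so the two classes have the same risks. In the standard constructions below, a *heavy* edge has weight greater than $\rho'$.

- **Hypergraph cuts** [18]. For each hyperedge $e$, add hidden vertices $e',e''$, an edge $e'\to e''$ with the weight of $e$, and heavy edges $v\to e'$ and $e''\to v$ for $v\in e$. This charges $A$ for each hyperedge that it splits.
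- **Vertex boundaries.** For each $v$, add a hidden vertex $v'$, a unit edge $v'\to v$, and heavy edges $u\to v'$ from all neighbors $u$ of $v$. This charges $A$ for each outside neighbor.
- **Partial orders.** Add a heavy edge $u\to v$ whenever $u<v$. The feasible sets are the upper sets.

**Corollary 8.** *Theorem 5 and Corollaries 6 and 7 hold for sets of small cut in any weighted hypergraph, and for sets of small vertex boundary in any graph. They hold for upper sets of any finite partial order, where enlarging the budget has no effect.*

### 6.2 Layered Graphs on which Detection is Hard

Detection can be statistically possible far below the SNR in Corollary 7. We show that efficient tests cannot in general reach the minimax threshold.

Here *efficient* means computable by randomized circuits of polynomial size, which allows arbitrary preprocessing of the graph. Gaussian data are discretized as in [12]. The hypothesis $\mathrm{PC}_r$ concerns the random $r$-uniform hypergraph of density $1/2$ on $n$ vertices. It states that, for every fixed $\theta<1/2$, no efficient test detects a randomly planted clique of size $O(n^\theta)$ with risk tending to zero. The case $r=2$ is the planted clique hypothesis; see [14] for $r>2$. The notation $\tilde O$ hides fixed powers of $\log n$.

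**Theorem 9.** *Fix an integer $h\ge1$ and $\theta\in(0,1/2)$, and let $k=\lfloor n^\theta\rfloor$. There are strongly connected directed graphs with $n^{O(1)}$ vertices, all observed, and a constant $c>0$ such that:*

1. *For every budget $\rho=\tilde O(k)$, an exhaustive test has vanishing risk at some $\mu=\tilde O(k^2)$. If $h=1$, some $\mu=\tilde O(k^{3/4})$ suffices.*
2. *Assume $\mathrm{PC}_{2^h}$. If $\rho=k$ and $\mu\le c\,k^{(h+1)/2}/\log n$, no efficient test has risk at most $1/3$ for all large $n$.*

For $h=1$ the graph is explicit, with $p=n^2+n+1$, and only the ordinary planted clique hypothesis is needed. Taking $\theta$ near $1/2$, detection is possible at SNR $p^{3/16}$, while efficient tests need $p^{1/4-\epsilon}$. The statistic $\|y\|^2$, which ignores the graph, already succeeds at SNR $\omega(p^{1/4})$. On this graph $w(\rho')=\tilde O(k)$, so Corollary 7(2) is optimal among efficient tests up to logarithms.

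Since $h$ is arbitrary, no fixed power of the minimax SNR bounds the efficient threshold. By part 1, this remains true if the budget is enlarged by polylogarithmic factors.

## 7 Conclusions

Low-cut clusters can be localized in polynomial time on every directed graph, with polylogarithmic losses relative to the local minimax risk. One linear program drives both sides of the argument: its primal gives the filters and its dual gives the prior for the lower bound. Under planted clique hypotheses, the analogous statement for detection is false.

We have not determined whether the enlargement of the budget is necessary. The estimator assumes known $a$ and $\rho$, its sample splitting uses Gaussian noise, and its constants are too large for direct practical use.

## 8 Appendix

### 8.1 Proof of Proposition 1

Take disjoint sets $P,Q$ of $t$ vertices each, a hub $u_0$ and a root $s$. Give weight $\lambda=t^\theta$ to the following edges: a directed cycle through $P$, all edges from $Q$ to $u_0$, the edge $u_0\to s$, and edges from $s$ to every other vertex. Add one edge of weight 1 from a vertex of $P$ to $s$. The graph is strongly connected. A set with cut below $\lambda$ is closed under the edges of weight $\lambda$, so it is $\emptyset$, $P$ or $V$.

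Let $A_0=\{u_0\}\cup\{v\in Q:y_v>0\}$. Then $\mathrm{out}(A_0)=\lambda$. In both parts, $y(A_0)\ge0.39t$ with probability tending to one, because $\mathbb E(\xi_v)_+>0.398$.

For part 1, the vector $x=\mathbf 1_{A_0}/\lambda$ has $f(x)=1$ and $\mathbf 1^\top x\le\lceil(t+1)/\lambda\rceil$. Hence $\hat l_1\ge(0.39-o(1))\sqrt{t/\lambda}$.

For part 2, with probability tending to one we also have $y(P)\le2at$ and $\|y\|^2=(2+o(1))t$. Suppose a maximizer $A$ has $d(A,P)\le t/200$. By Cauchy–Schwarz,
$$y(A)\le2at+\sqrt{t/200}\,\|y\|=(0.1+o(1))t.$$
Its objective is nonnegative and $|A|\ge0.995t$, so $\eta_0\le0.11$ for large $t$. If $A\ne P$, then $\mathrm{out}(A)\ge\lambda$ and so $\eta_1\lambda\le0.11t$. If $A=P$, then $\eta_1\lambda\le2at\lambda=o(t)$. In either case the objective at $A_0$ is at least $(0.17-o(1))t$. This exceeds the objective at $A$, a contradiction. ∎

### 8.2 Proof of Theorem 2

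We use Finner's inequality [19] in the following form. Let $f_u\ge0$ be functions of independent random variables, and suppose each variable is used by at most $\ell\ge1$ of the functions. Then $\mathbb E\prod_uf_u\le\prod_u(\mathbb Ef_u^\ell)^{1/\ell}$.

**Embedding in the class.** Let $(\Gamma,R)$ be the residual problem containing $B$. For $A\subseteq R$, let $c(A)$ be the weight of the edges of $\Gamma$ from $A$ to $R\setminus A$. Define
$$C_A=(C\cap D)\cup A\quad\text{if }R=R^+,\qquad C_A=(C\cup D)\setminus A\quad\text{if }R=R^-.$$
In both cases, an edge leaving $C_A$ either leaves $C$, leaves $D$, or is counted by $c(A)$. Also $C_A\triangle C=R\setminus A$. Thus
$$\mathrm{out}(C_A)\le3\rho+c(A),\qquad d(C_A,C)\le\tau.\tag{4}$$

Put $m=|B|/(10L\ell)$, so that $a^2\tau\le m/2$. Suppose first that $m<8$. The sets $C_\emptyset$ and $C_R$ are at Hamming distance at least $|B|$, and their mean vectors are at Euclidean distance at most 2. Every test between them errs with probability at least $\Phi(-1)>0.15$ under one of the two. The risk is then at least $0.075|B|$, which suffices. Assume from now on that $m\ge8$.

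**A random set with small cut.** Let $x$ witness that $B$ is scattered. For $1\le i\le L$, let $Z_i$ contain each vertex of $B$ independently with probability $2^{-i}$. For $0<r<1$, put
$$A_{i,r}=\{u\in R:\mathrm{dist}_x(Z_i,u)\le r\}.$$
An edge $e=(u,u')$ of $\Gamma[R]$ leaves this set only if
$$\mathrm{dist}_x(Z_i,u)\le r<\mathrm{dist}_x(Z_i,u')\le\mathrm{dist}_x(Z_i,u)+x_e.$$
Therefore $\int_0^1c(A_{i,r})\,dr\le M$ for every $i$ and every outcome. Fix $r$ with $\sum_i\mathbb E\,c(A_{i,r})\le LM$.

For $u\in B$, let $n(u)=\#\{v\in B:\mathrm{dist}_x(v,u)\le r\}$. Since $1\le n(u)<2^L$, there is an $i$ for which
$$B'=\{u\in B:2^{i-1}\le n(u)<2^i\}$$
has at least $|B|/L$ elements. Set $A=A_{i,r}$. By Markov's inequality, $c(A)\le2LM$ with probability at least $1/2$.

**Small-ball probabilities.** For $u\in B'$,
$$\mathbb P(u\notin A)=(1-2^{-i})^{n(u)}\in[1/4,\ e^{-1/2}].$$
Fix any $Y\subseteq V$ and let $X_u$ indicate that $u\in C_A\triangle Y$. Then $\mathbb EX_u\ge1/4$. Because $r<1$, the decision whether $v\in Z_i$ affects at most $\ell$ of the $X_u$. Finner's inequality gives
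$$\mathbb E\exp\Big(-\frac1\ell\sum_{u\in B'}X_u\Big)\le\Big(1-\frac{1-e^{-1}}4\Big)^{|B'|/\ell}\le e^{-0.15|B'|/\ell}.$$
Hence $\sum_{u\in B'}X_u\le|B'|/20$ has probability at most $e^{-|B'|/(10\ell)}\le e^{-m}$.

Let $\pi$ be the law of $C_A$ conditioned on $c(A)\le2LM$. By (4), it is supported on the class defining the local risk. With $s=|B|/(20L)$, we have shown that
$$\pi\{A':d(A',Y)\le s\}\le2e^{-m}\quad\text{for every }Y.\tag{5}$$

**Fano's argument.** Let $\mathbb P$ be the joint law of $A'\sim\pi$ and data generated from $A'$. Let $\mathbb Q$ be the law of $A'\sim\pi$ and independent data generated from $C$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le a^2\tau/2\le m/4$.

For any estimator $\hat A$, the event $\mathcal E=\{d(\hat A,A')\le s\}$ has $\mathbb Q(\mathcal E)\le2e^{-m}$ by (5). The data processing inequality gives
$$\mathbb P(\mathcal E)\le\frac{m/4+\log2}{m-\log2}\le\frac12.$$
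The Bayes risk is therefore at least $s/2=|B|/(40L)$. ∎

### 8.3 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Every path from $R$ to its complement uses an edge leaving $R$. This proves part 1.

For part 2, the dual of (2) minimizes
$$\sum_v\alpha_v+4\sum_u\beta_u+\frac1\ell\sum_{v,u}\gamma_{vu}+\kappa\sum_eW_ex_e$$
over nonnegative variables, subject to
$$\alpha_v+\beta_u+\gamma_{vu}+\sum_{e\in P}x_e\ge1\quad\text{for every path }P\text{ from }v\in U\text{ to }u\in U.\tag{6}$$
Take an optimal dual solution and modify it in three ways:

- set $x_e=0$ on edges with both ends in $R$;
- add 1 to $x_e$ on edges leaving $R$;
- add 1 to $\beta_u$ for $u\in U\cap R$.

The result is feasible. A path with no edge inside $R$ loses nothing in (6). A path with such an edge either ends in $R$ or later leaves $R$, and in either case it collects one of the added units. By optimality, the original solution satisfies
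$$\kappa\sum_{e\in E(\Gamma[R])}W_ex_e\le\kappa\,\mathrm{out}_\Gamma(R)+4|R|.$$
This is the required bound on the cost of the lengths.

Let $B=(U\cap R)\setminus(S\cup T)$. By complementary slackness, the original solution has $\alpha_v=\beta_v=0$ for $v\in B$. If $v,u\in B$ and $\mathrm{dist}_x(v,u)<1$, then (6) forces $\gamma_{vu}>0$, and hence $\psi(v,u)=1/\ell$. Since $\psi(v,U)\le1$, there are at most $\ell$ such $u$ for each $v$. ∎

*Proof of Proposition 4.* The total flow is at most $|U|$, so $|T|\le|U|/4$. Step 2 therefore leaves at most $3|U|/4$ vertices. In step 3,
$$|U|/2<\psi(S^+,U)\le4|I|+|U|/4,$$
so $|I|\ge|U|/16$. Each round thus multiplies $|U|$ by at most $15/16$. Since $(15/16)^{11}<1/2$ and $p<2^L$, there are at most $11L$ rounds.

Put $b=\tau/(400L)$ and suppose no $(\ell,M_0)$-scattered set in $R$ has more than $b$ vertices. Note that $\rho+4\tau/\kappa=M_0$.

Vertices of $R$ are lost only in step 2. By Proposition 3(2), at most $b$ of those lost in a round lie outside $S\cup T$. The others lie in $S\setminus S^+$. By accuracy, each of these sends more than $\delta$ units of flow outside $R$. By Proposition 3(1), there are at most $\kappa\rho/\delta=b$ of them. Hence
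$$|R\setminus\hat R|\le22Lb=0.055\,\tau.$$

In step 3, accuracy gives $\psi(v,U\setminus R)\le3\delta$ for every $v\in S^+$. Therefore
$$|I\setminus R|\le4\,\psi(S^+,U\setminus R)\le12\delta|U|\le192\delta|I|.$$
The sets $I$ from different rounds are disjoint, so
$$|\hat R\setminus R|\le192\delta|\hat R|\le192\delta\big(\tau+|\hat R\setminus R|\big).$$
Thus $|\hat R\setminus R|\le0.02\,\tau$, and $d(\hat R,R)\le0.075\,\tau<\tau/12$. ∎

### 8.4 Proof of Theorem 5 and its Corollaries

*Proof of Theorem 5.* The samples supplied on $\Gamma^\pm$ have mean $\mathbf 1_{R^\pm}$. The filters in each round depend only on earlier copies. Conditionally on those copies, each $\psi_v^\top(z-\mathbf 1_R)$ with $v\in S$ is a centered Gaussian of variance at most $N/(a^2\ell)\le\delta^2/(10L)$. The probability that some round is inaccurate is at most
$$2pNe^{-5L}\le p^{-2},$$
since $p^3<8^L$ and $44L^28^L\le e^{5L}$ for $L\ge2$. Assume that all rounds are accurate.

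Call $j$ *good* if the algorithm reaches $D_j$ without stopping and
$$\mathrm{out}(D_j)\le2\rho,\qquad d(D_j,C)\le\tau_j.$$
The index 0 is good. We claim that if $j<L$ is good and $\tau_j>\tau^*(C)$, then $j+1$ is good.

Suppose one of the residual targets contained an $(\ell,M_0)$-scattered set $B$ with $|B|>\tau_j/(400L)$. Our choice of $K$ ensures that
$$a'^2\le\frac1{8000L^2\ell}\le\frac{|B|}{20L\ell\tau_j},\qquad3\rho+2LM_0\le\rho'.$$
Theorem 2 would then give $\mathfrak R_{C,\tau_j}(\rho',a')\ge\tau_j/(16000L^2)$, contradicting $\tau_j>\tau^*(C)$.

By Proposition 4, both calls to Peel therefore have error at most $\tau_j/12$, so $d(D',C)\le\tau_j/6$. The objective (3) at $A=C$ is then at most 2. It follows that $\mathrm{out}(D_{j+1})\le2\rho$ and $d(D_{j+1},D')\le\tau_j/3$. Consequently $d(D_{j+1},C)\le\tau_j/2$ and $d(D_{j+1},D_j)\le3\tau_j/2$. This proves the claim.

If $L$ is good, then $d(\hat C,C)\le\tau_L<1$ and the error is zero. Otherwise, some good $j$ has $\tau_j\le\tau^*(C)$. Whatever happens in later stages, the stopping rule ensures
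$$d(\hat C,C)\le\tau_j+\sum_{i\ge j}\tfrac32\tau_i\le4\tau_j\le4\tau^*(C).\qquad∎$$

*Proof of Corollary 6.* We have $\tau^*(C)\le KL^2\mathfrak R(\rho',a')$, and the loss never exceeds $p$. This gives the first statement.

The sequence $u_i=\log(1+\mathfrak R(2^i,a'))$ is nondecreasing and lies in $[0,2\log p]$. With $J=\lceil\log_2(KL^2)\rceil$, telescoping gives $\sum_i(u_{i+J}-u_i)\le2J\log p$. At most $2J/\epsilon$ terms can exceed $\epsilon\log p$. ∎

*Proof of Corollary 7.* Put $t=|C|$. Let $\tilde A$ be the least squares estimator over the class defining $\mathfrak R_{C,\tau}(\rho',a')$. If the truth is $A$, comparing residuals gives
$$a'\,d(\tilde A,A)\le2\big(\xi(\tilde A)-\xi(A)\big).$$
Since $|\tilde A|\le t+\tau$ and $\mathbb E\xi(A)=0$,
$$\mathfrak R_{C,\tau}(\rho',a')\le2w(\rho')\sqrt{t+\tau}/a'.$$
For $\tau\ge\epsilon t/4$ we have $\sqrt{t+\tau}/\tau\le\sqrt{20}/(\epsilon\sqrt t)$. Under the hypothesis of part 1, the local risk is then less than $\tau/(KL^2)$. Thus $\tau^*(C)\le\epsilon t/4$, and Theorem 5 applies.

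For part 2, split $y$ into two independent vectors $y^{(1)},y^{(2)}$ with unit noise variance and SNR $\mu/\sqrt2$. For each $t\in[p]$, run the estimator on $y^{(1)}$ with amplitude $\mu/\sqrt{2t}$, obtaining $\hat C_t$. Reject if some $\hat C_t$ with $|\hat C_t|\ge1$ satisfies
$$y^{(2)}(\hat C_t)\big/\sqrt{|\hat C_t|}\ge2\sqrt L.$$
The type 1 error is at most $pe^{-2L}\le1/p$.

Under $H_1$, apply part 1 with $t=|C|$ and $\epsilon=1/2$. With probability at least $1-p^{-2}$, we have $|\hat C_t\cap C|\ge t/2$ and $|\hat C_t|\le3t/2$. The statistic then has conditional mean at least $\mu/\sqrt{12}\ge4\sqrt L$, where we used $w(\rho')\ge1/\sqrt{2\pi}$. The type 2 error is at most $p^{-2}+e^{-2L}\le1/p$. ∎

### 8.5 Proof of Theorem 9

Put $r=2^h$. Constants in this proof may depend on $h$ and $\theta$.

**The graph.** Let $V_0=[n]$. For $j=1,\dots,h$, form $V_j$ by keeping each ordered pair in $V_{j-1}^2$ independently with probability $q_j=k^{1-j}$. Each vertex $(u,v)\in V_j$ points to $u$ and $v$ with weight $n$. Add a root that points to all other vertices with weight $n$. Every vertex of $V_0$ points to the root with weight 1. This graph is strongly connected, and it is deterministic when $h=1$.

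Conditionally on $V_{j-1}$, the count $|V_j\cap X^2|$ is binomial for each $X\subseteq V_{j-1}$. There are at most $n^{rs}$ sets $X$ of size $s$. Chernoff's bounds and a union bound therefore give a constant $c_1$ and a realization in which, for all $j$ and $X$,
$$\tfrac12q_j|X|^2-c_1|X|\log n\ \le\ |V_j\cap X^2|\ \le\ 2q_j|X|^2+c_1|X|\log n.\tag{7}$$
Fix such a realization.

Each vertex of $V_j$ is a $2^j$-tuple over $[n]$. Call the set of its entries its *support*. Each support is shared by $O(1)$ vertices. For $S\subseteq[n]$, let $V_j(S)$ consist of the vertices of $V_j$ with support in $S$, and put $C_S=\bigcup_jV_j(S)$. Then $\mathrm{out}(C_S)=|S|$ and $V_j(S)=V_j\cap V_{j-1}(S)^2$. Induction using (7) gives
$$|V_j(S)|=\tilde O(k^{j+1})\ \text{ if }|S|=\tilde O(k),\qquad|C_S|\ge c_2k^{h+1}\ \text{ if }|S|=k.\tag{8}$$

**Part 1.** For large $n$ we have $\rho<n$. The alternative $C=V$ is detected by $y(V)/\sqrt p$. Any other nonempty $A\in\mathcal C(\rho)$ omits the root. Its layers $A_j=A\cap V_j$ satisfy $A_j\subseteq V_j\cap A_{j-1}^2$. Thus $A\subseteq C_S$ for $S=A_0$, and $1\le|S|\le\rho$.

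Let $i$ be the largest index with $|A_i|\ge k^i$. It exists because $i=0$ qualifies. For $j\le i+1$, (8) gives $|A_j|=\tilde O(k^{i+2})$. For $j\ge i+2$ we have $q_j|A_{j-1}|<1$, so (7) gives $|A_j|=\tilde O(|A_{j-1}|)$. Hence $|A|=\tilde O(k^{i+2})$.

Under the alternative $A$, the statistic $y(V_i(S))/\sqrt{|V_i(S)|}$ therefore has mean
$$\frac{\mu|A_i|}{\sqrt{|A|\,|V_i(S)|}}\ge\frac\mu{\tilde O(k^{3/2})}.$$
Under $H_0$, the maximum of these statistics over all $i$ and all $|S|\le\rho$ is $\tilde O(\sqrt k)$ with probability tending to one. So some $\mu=\tilde O(k^2)$ suffices.

For $h=1$, use instead the maximum of $\sum_{v\in C_S}(y_v^2-1)$ over $|S|\le\rho$. Here $|C_S|=\tilde O(k^2)$. The bound $\mathbb P(\chi_m^2\ge m+2\sqrt{mx}+2x)\le e^{-x}$ from [20] shows that the null maximum is $\tilde O(k^{3/2})$ with probability tending to one. Under the alternative $A$, the term with $S=A_0$ has mean $\mu^2$ and variance $2|C_S|+4\mu^2$. By Chebyshev's inequality, some $\mu=\tilde O(k^{3/4})$ suffices.

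**Part 2.** Suppose an efficient test has risk at most $1/3$. We are given an $r$-uniform hypergraph on $n+r-1$ vertices, possibly with a planted clique of size $k+r-1$. Enumerate all *guesses*, each consisting of distinct vertices $g_1,\dots,g_{r-1}$ and an integer $t\in[c_2k^{h+1},p]$. There are $n^{O(1)}$ guesses.

For each guess, label the remaining vertices by $[n]$. For every nonempty $I\subseteq[n]$ with $|I|\le r$, read the bit of the hyperedge $I\cup\{g_1,\dots,g_{r-|I|}\}$. These hyperedges are distinct. Without a clique, the bits are independent and fair. If all $g_i$ lie in the clique and $S$ is the rest of the clique, the bits with $I\subseteq S$ equal 1, and the others are independent and fair.

Let $J=\lceil c_3\log n\rceil$ for a large constant $c_3$, and put $\nu=\mu\sqrt{J/t}$. Let $\varphi_\nu$ denote the $N(\nu,1)$ density. Replace each bit 1 by a sample from $\varphi_\nu$. Replace each bit 0 by a sample from the density proportional to $(2\varphi_0-\varphi_\nu)_+$, using rejection sampling. A fair bit then becomes $N(0,1)$ up to total variation error at most
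$$\int(\varphi_\nu-2\varphi_0)_+\le\mathbb P\Big(N(0,1)>\frac{\log2}\nu-\frac\nu2\Big).$$
Since $\nu=O(c/\sqrt{\log n})$, choosing $c$ small makes this less than any prescribed inverse power of $n$.

Split each resulting variable into $J$ independent copies as in Section 4, and rescale them to unit variance. Their means are $0$ or $\mu/\sqrt t$. Give each non-root vertex its own copy of the variable indexed by its support, and give the root pure noise. Because each support is shared by $O(1)$ vertices, this produces $\Omega(J)$ independent data vectors. Run the test on each and take a majority vote. Report a clique if some guess produces a rejection.

Without a clique, every guess yields independent samples from $H_0$, up to the total variation error above. With a clique, some guess has all $g_i$ in the clique and, by (8), $t=|C_S|$. This guess yields independent samples from the alternative $C_S\in\mathcal C(k)$ with SNR exactly $\mu$, up to the same error. In both cases the majority vote errs with probability $e^{-\Omega(J)}$.

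Choose $c_3$ large and then $c$ small. A union bound over guesses and bits shows that the total error tends to zero, contradicting $\mathrm{PC}_r$. ∎
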